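# A Coin-Tossing Analysis of Bin Packing with Uniformly Distributed Item Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ items, with sizes independent and uniform on $[0,1]$, be packed into unit bins. Lueker proved that an optimum packing, a simple pairing algorithm, first-fit-decreasing and best-fit-decreasing each use $n/2+\Theta(n^{1/2})$ bins on average. We give a short elementary proof that, for every $n$, all four averages lie between $n/2+d_n/4$ and $n/2+d_n$. Here $d_n\sim(\frac{n}{2\pi})^{1/2}$ is the mean absolute deviation of the number of heads in $n$ fair coin tosses. This recovers Lueker's upper constant and slightly improves his lower one. The main step colors the items red and blue so that the colors are fair coin tosses and the $j$th red item always fits with the $j$th blue item.

## 1. Introduction

In bin packing, items of sizes $x_1,\ldots,x_n\in[0,1]$ must be distributed among as few bins as possible, each holding a total size of at most 1. Except in Section 5, all probabilities refer to independent sizes uniform on $[0,1]$. The expected total size is then $n/2$, so the expected number of bins beyond $n/2$ is the expected wasted space.

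Frederickson [Fr80] achieved expected waste $O(n^{2/3})$ by pairing large items with small ones. Knödel [Kn81] and Lueker [Lu82] reduced this to $O(n^{1/2})$. Lueker's result has three parts:

- (a) His algorithm BINPACK1 uses on average at most $n/2+(\frac{n}{2\pi})^{1/2}+o(n^{1/2})$ bins.
- (b) An optimum packing uses on average at least $n/2+(3^{1/2}-1)(\frac{n}{24\pi})^{1/2}+o(n^{1/2})$ bins.
- (c) On every input, first-fit-decreasing (FFD) and best-fit-decreasing (BFD) use no more bins than BINPACK1.

We prove all three.

The simplest earlier approach to (a) that we know is Karp's folding argument; see [KLM84, CL91]. It orders the items by distance from $1/2$ and reads large and small items as steps $+1$ and $-1$. It then identifies the number of unmatched large items with the maximum of this random walk, estimates that maximum by the reflection principle or a maximal inequality, and accounts for the leftover small items. The same ordering underlies the theory of random threshold graphs [DHJ09, RS09], where Ross [Ro11] found the distribution of the matching number, again through the maximum of a walk.

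We keep the ordering and replace the three subsequent steps by a coloring rule, from which the number of bins can be read off directly. No partial sums have to be controlled. As a transformation of coin tosses, the rule is the classical sign change associated with Lévy's theorem on reflected Brownian motion; compare [Si83]. Our observation is that the transformed tosses themselves specify a packing.

For (c), Lueker follows Frederickson in maintaining a maximum matching throughout the greedy run. We instead count items at a single moment. A related theorem of Tinhofer [Ti95] (see also [FAY25]) says that FFD, when restricted to two items per bin, is optimal under that restriction.

For (b), we use Lueker's two lower bounds and combine them by conditioning on the number of large items. We claim no novelty for this step: as we recall, a similar argument gives the same constant for bin covering in [CFGR91].

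The only estimate we need is de Moivre's formula for the mean deviation of a binomial variable.

**Fact 1.** Let $H$ be the number of heads in $n\ge1$ independent fair coin tosses, and put $d_n=E|H-n/2|$. Then

$$d_n=n\,2^{-n}\binom{n-1}{\lfloor n/2\rfloor}=\Big(\frac{n}{2\pi}\Big)^{1/2}+O(n^{-1/2}).$$

A proof is given in the Appendix.

## 2. The pairing algorithm and its analysis

Call an item *large* if it exceeds $1/2$, and *small* otherwise. A *pairing* is a packing with at most two items in each bin. The name of an algorithm will also denote the number of bins it uses. Lueker's algorithm produces a pairing as follows.

```
procedure BINPACK1; comment from [Lu82];
while items remain do
   begin
      remove the largest remaining item a and put it in a new bin;
      if items remain and the smallest of them, b, has a + b < 1
         then remove b and put it in the same bin;
   end;
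```

A standard exchange argument shows that no pairing does better.

**Lemma.** If no two items sum to exactly 1, then every pairing uses at least as many bins as BINPACK1.

**Proof.** This is clear for $n\le1$. Otherwise take any pairing, and let $a$ be the largest item and $b$ the smallest of the others. If $a+b>1$, then $a$ is alone in its bin. If $a+b<1$ and the two are in different bins, move $b$ into the bin of $a$, and move the former companion of $a$, if any, into the place of $b$. That companion fitted with the largest item, so it fits with any other. In either case we have, without adding a bin, a pairing that contains the first bin of BINPACK1. Delete this bin and apply induction. ∎

The hypothesis holds with probability 1, so it suffices to exhibit one good pairing. We color the items, and let the $j$th red item and the $j$th blue item share bin $j$. At any moment, the *leading* color is the one used more often so far, with red leading in case of a tie.

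```
procedure TWOCOLOR;
begin
   count[red] := count[blue] := 0;
   for each item x, in order of increasing |x - 1/2|, do
      begin
         if x is large
            then c := the leading color
            else c := the other color;
         count[c] := count[c] + 1;
         give x color c and put it in bin number count[c];
      end;
end;
```

We make two observations.

A) *The result is a pairing.* Each bin receives at most one item of each color. A large item takes the leading color, so it always starts a new bin. Thus if $x$ joins an earlier item $y$, then $x$ is small, and

$$y-\tfrac12\le|y-\tfrac12|\le|x-\tfrac12|=\tfrac12-x.$$

Hence $x+y\le1$.

B) *The successive colors are independent fair coin tosses.* Condition on all the distances $|x_i-1/2|$, which are almost surely distinct and so fix the order of the items. By symmetry about $1/2$, the items are still independently large or small, each with probability $1/2$. Whatever has happened so far, one of these two outcomes makes the next item red and the other makes it blue.

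By (B), the final number $R$ of red items has the distribution of $H$. The number of bins used is

$$\max(R,\,n-R)=n/2+|R-n/2|.$$

Together with (A) and the Lemma, this proves the following.

**Theorem 1.** For $n\ge1$ independent uniform items, $E[\mathrm{BINPACK1}]\le n/2+d_n$.

Fact 1 now gives (a), with a smaller error term.

**Corollary.** For $n$ independent uniform items,

$$E[\mathrm{BINPACK1}]\le \frac n2+\Big(\frac{n}{2\pi}\Big)^{1/2}+O(n^{-1/2}).$$

(Lueker also states (a) for a model in which the items are the first $n$ partial sums of $n+1$ independent unit exponential variables, and the capacity is their total. Dividing by the capacity does not affect the algorithm, and turns the items into $n$ sorted independent uniform variables [Fe66, Section III.3]. So that version follows too.)

**Remark.** Although we do not need it, Theorem 1 holds with equality. Indeed, when the distances from $1/2$ are distinct, TWOCOLOR starts a new bin in only two situations. Either the new item is large, and then it fits with no earlier item, or it is small and every occupied bin already holds two items. By induction on the items, TWOCOLOR therefore uses the fewest bins of any pairing. So BINPACK1 is distributed exactly as $\max(H,n-H)$. Given the Lemma, this is equivalent to Ross's formula [Ro11, Theorem 4.4].

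## 3. A lower bound

Let OPT be the number of bins in an optimum packing, with any number of items allowed in a bin.

**Theorem 2.** For $n\ge1$ independent uniform items,

$$E[\mathrm{OPT}]\ge \frac n2+\frac{d_n}{4}=\frac n2+\Big(\frac{n}{32\pi}\Big)^{1/2}+O(n^{-1/2}).$$

**Proof.** Let $N$ be the number of large items and $T$ the total size. As in [Lu82], we use $\mathrm{OPT}\ge N$ and $\mathrm{OPT}\ge T$. Put $D=N-n/2$. A large item has mean size $3/4$ and a small item has mean size $1/4$, so

$$E[T\mid N]=\tfrac34N+\tfrac14(n-N)=\frac n2+\frac D2.$$

Consequently

$$E[\mathrm{OPT}\mid N]\ge \frac n2+\max\Big(D,\frac D2\Big)=\frac n2+\frac{3D}{4}+\frac{|D|}{4}.$$

Since $N$ is distributed as $H$, we have $E[D]=0$ and $E|D|=d_n$. Taking expectations completes the proof. ∎

This implies (b), because $(32\pi)^{-1/2}=0.0997\ldots$ exceeds $(3^{1/2}-1)(24\pi)^{-1/2}=0.0843\ldots$.

## 4. A bound for the greedy algorithms

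An *any-fit-decreasing* algorithm [Jo74] takes the items from largest to smallest, and starts a new bin only when the current item fits in no occupied bin. Among the occupied bins with enough room, FFD chooses the oldest and BFD the fullest. The choice will not matter, so let XFD be any algorithm of this class.

**Theorem 3.** On every input, every pairing uses at least as many bins as XFD. In particular, $\mathrm{XFD}\le\mathrm{BINPACK1}$.

**Proof.** Suppose XFD uses $m$ bins. Stop it just after an item $x$ starts bin $m$, and discard the items not yet packed. It suffices to show that any pairing of the packed items needs $m$ bins.

Suppose $k$ of the first $m-1$ bins hold a single item. None of these $k$ items fits with $x$, which is the smallest packed item, so each is alone in any pairing. The other packed items, including $x$, number at least $2(m-1-k)+1$, so a pairing needs at least $m-k$ further bins for them. The total is at least $m$. ∎

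This proves (c). Combining the three theorems gives the full result.

**Theorem 4.** For $n\ge1$ items independent and uniform on $[0,1]$, and every any-fit-decreasing algorithm XFD, including FFD and BFD,

$$\frac n2+\frac{d_n}{4}\;\le\;E[\mathrm{OPT}]\;\le\;E[\mathrm{XFD}]\;\le\;E[\mathrm{BINPACK1}]\;\le\;\frac n2+d_n.$$

In particular, each of these expectations is $n/2+\Theta(n^{1/2})$.

## 5. Other symmetric distributions

Like the folding argument, the proof extends to independent items from any fixed distribution on $[0,1]$ that is symmetric about $1/2$ and has no atoms. Theorems 1 and 3 need no change. In Theorem 2, put $\mu=E|x_1-1/2|$, which is less than $1/2$. Then $E[T\mid N]=n/2+2\mu D$, and

$$\max(D,2\mu D)=(\tfrac12+\mu)D+(\tfrac12-\mu)|D|.$$

So Theorem 4 holds for such a distribution with $(\frac12-\mu)d_n$ in place of $d_n/4$.

## Appendix

**Proof of Fact 1.** Subtracting $(n-k)\binom nk=n\binom{n-1}{k}$ from $k\binom nk=n\binom{n-1}{k-1}$ gives

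$$(2k-n)\binom nk=n\left[\binom{n-1}{k-1}-\binom{n-1}{k}\right].$$

By symmetry and telescoping,

$$d_n=2^{-n}\sum_{n/2<k\le n}(2k-n)\binom nk=n\,2^{-n}\binom{n-1}{\lfloor n/2\rfloor}.$$

By Stirling's formula, this central binomial coefficient is $2^{n-1}(\frac{2}{\pi n})^{1/2}(1+O(1/n))$. ∎

## References

[CFGR91] J. Csirik, J. B. G. Frenk, G. Galambos, and A. H. G. Rinnooy Kan, "Probabilistic Analysis of Algorithms for Dual Bin Packing Problems," *J. Algorithms* 12 (1991), pp. 189–203.

[CL91] E. G. Coffman, Jr., and G. S. Lueker, *Probabilistic Analysis of Packing and Partitioning Algorithms*, Wiley, New York, 1991.

[DHJ09] P. Diaconis, S. Holmes, and S. Janson, "Threshold Graph Limits and Random Threshold Graphs," arXiv:0908.2448, 2009.

[FAY25] H. Fujiwara, R. Atsumi, and H. Yamamoto, "Max-Min and 1-Bounded Space Algorithms for the Bin Packing Problem," arXiv:2508.18718, 2025.

[Fe66] W. Feller, *An Introduction to Probability Theory and Its Applications*, Volume II, Wiley, New York, 1966.

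[Fr80] G. N. Frederickson, "Probabilistic Analysis for Simple One- and Two-Dimensional Bin Packing Algorithms," *Information Processing Letters* 11 (1980), pp. 156–161.

[Jo74] D. S. Johnson, "Fast Algorithms for Bin Packing," *J. Computer and System Sciences* 8 (1974), pp. 272–314.

[KLM84] R. M. Karp, M. Luby, and A. Marchetti-Spaccamela, "A Probabilistic Analysis of Multidimensional Bin Packing Problems," *Proc. 16th ACM Symposium on Theory of Computing*, 1984, pp. 289–298.

[Kn81] W. Knödel, "A Bin Packing Algorithm with Complexity O(n log n) and Performance 1 in the Stochastic Limit," *Mathematical Foundations of Computer Science*, 1981.

[Lu82] G. S. Lueker, "An Average-Case Analysis of Bin Packing with Uniformly Distributed Item Sizes," Technical Report 181, Department of Information and Computer Science, University of California, Irvine, 1982.

[Ro11] C. Ross, "Further Properties of Random Threshold Graphs," arXiv:1111.7157, 2011.

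[RS09] E. P. Reilly and E. R. Scheinerman, "Random Threshold Graphs," *Electronic J. Combinatorics* 16 (2009), R130.

[Si83] G. Simons, "A Discrete Analogue and Elementary Derivation of 'Lévy's Equivalence' for Brownian Motion," *Statistics & Probability Letters* 1 (1983), pp. 203–206.

[Ti95] G. Tinhofer, "Bin-Packing and Matchings in Threshold Graphs," *Discrete Applied Mathematics* 62 (1995), pp. 279–289.
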